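# Optimal convergence rates for empirical Bayes and compound estimation in the uniform $U(0,\theta)$ distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $X_i$ is uniform on $(0,\theta_i)$, that the pairs $(X_i,\theta_i)$ are independent, and that the $\theta_i$ have a common unknown prior $G$ with a finite second moment. Write $R_n-R$ for the excess of the squared error risk over the Bayes risk when $\theta_{n+1}$ is estimated from $X_1,\dots,X_{n+1}$.

We show that the rule based on Grenander's estimator satisfies $R_n-R\le C\Delta_n(G)$, where $C$ is an absolute constant and $\Delta_n(G)$ is an explicit integral of the tail of $G$. A matching lower bound shows that this rule is minimax, up to an absolute factor, over every class of such priors that is closed under stochastic decrease. The minimax rate is $m^2n^{-2/3}$ for priors on $(0,m]$. Under a bound on the $p$th moment it is $n^{-1+2/p}$, $(n^{-1}\log n)^{2/3}$ or $n^{-2/3}$ according as $2\le p<6$, $p=6$ or $p>6$. The upper bound follows from an inequality for arbitrary nonrandom $\theta_i>0$, in which the rule competes with the best monotone function chosen in hindsight.

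*Key words and phrases.* Empirical Bayes estimation, compound estimation, Grenander estimator, minimax regret, nonexponential family.

## 1. Introduction

Fox (1978) studied the empirical Bayes (EB) problem of Robbins (1955) for the family $U(0,\theta)$ under squared error loss. Nogami (1988) obtained $R_n-R=O(n^{-1/2})$ with a histogram-type estimator, for priors supported in a known bounded interval and having a bounded marginal density. That paper also shows that its estimator, with bandwidth $n^{-1/2}$, does no better at a degenerate prior. Datta (1991) obtained the order $n^{-1/2}$ for truncation parameters; see also Ma and Balakrishnan (2000). Rates under smoothness assumptions were given by Wei (1983) and, for the risk at a fixed point, by Benhaddou and Pensky (2013).

Huang and Liang (1997) treated truncation parameters under Linex loss without differentiability assumptions, and Liang (1990, 2006) and Karunamuni (1999) treated EB tests. The order $n^{-2/3}$ occurs in this literature, for example in Liang (2006). It is also the familiar order of the squared error in estimating a bounded monotone density [van de Geer (1993)]. For normal and Poisson observations, the effect of the tail of the prior on $R_n-R$ has been studied by Jiang and Zhang (2009), Polyanskiy and Wu (2021), Shen and Wu (2022), Chen and Wu (2026) and Liu (2026). We know of no corresponding minimax theory for $U(0,\theta)$.

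In this paper the only standing assumption on the prior is a finite second moment. Put $\bar G=1-G$ and

$$
\Delta_n(G)=\int_0^\infty x\,\omega_n(\bar G(x))\,dx,\qquad \omega_n(u)=\min\{u,\;n^{-2/3}u^{1/3}\}. \tag{1.1}
$$

In Section 3 we prove $R_n-R\le C\Delta_n(G)$ for an estimator that has no tuning constants. We derive this from a stronger inequality for nonrandom parameters, which also yields the rate $n^{-1}\log n$ at each finitely supported prior. In Section 4 we prove that, for every $n$ and $H$, the minimax value of $R_n-R$ over priors whose quantiles lie between $1/16$ and $1$ times those of $H$ is $\Delta_n(H)$, up to absolute factors. Section 5 evaluates the rates for several classes. In particular, the optimal rate over Nogami's class is $n^{-2/3}$, and the rate $n^{-1/2}$ requires only $\bar G(x)=O(x^{-4})$. We do not determine the best constants.

## 2. The empirical Bayes and compound problems

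We write $[A]$ for the indicator of $A$, $\wedge$ and $\vee$ for minimum and maximum, and $a^+=a\vee0$. The letter $C$ denotes an absolute constant that may change from line to line. Throughout, $n\ge1$ and $N=n+1$. A *prior* is a distribution on $(0,\infty)$ with a finite second moment.

Under a prior $G$ the observations have marginal density $k(x)=\int\theta^{-1}[\theta>x]\,dG(\theta)$, with cdf $K$. Where $k(x)>0$, the Bayes estimator is [Fox (1978)]

$$
\phi_G(x)=\frac{\bar G(x)}{k(x)}=x+\frac{1-K(x)}{k(x)}. \tag{2.1}
$$

This is the harmonic mean of $\theta$ given $\theta>x$, so it is nondecreasing in $x$. Let $R$ be its risk. For an estimator $t_n=t_n(X_1,\dots,X_N)$ let $R_n=E(t_n-\theta_N)^2$. Then

$$
R_n-R=E\int\big(t_n(X_1,\dots,X_n,x)-\phi_G(x)\big)^2k(x)\,dx. \tag{2.2}
$$

For a class $\mathscr G$ of priors put $M_n(\mathscr G)=\inf_{t_n}\sup_{G\in\mathscr G}(R_n-R)$.

To define our estimator, let $X^*=\max_{i\le N}X_i$ and $\hat S(x)=\sum_{i\le N}[X_i>x]$. Let $\tilde S$ be the greatest convex minorant of $\hat S$ on $[0,\infty)$. It is piecewise linear, with knots $0=v_0<\dots<v_\nu=X^*$ at which it equals $\hat S$. Its slope on $(v_{j-1},v_j)$ is $-\kappa_j$, where $\kappa_1>\dots>\kappa_\nu>0$. Define

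$$
\hat\phi(x)=x+\tilde S(x)/\kappa_j,\qquad v_{j-1}<x\le v_j. \tag{2.3}
$$

Thus $\hat\phi$ is constant on each of these intervals, is nondecreasing, and equals $X^*$ on the last one. The numbers $\kappa_j/N$ are the values of the maximum likelihood estimator of $k$ [Grenander (1956)], and (2.3) results from substituting that estimator in (2.1). Our EB estimator is $t_n=\hat\phi(X_N)$.

In the compound problem $\boldsymbol\theta=(\theta_1,\dots,\theta_N)\in(0,\infty)^N$ is nonrandom, the $X_i\sim U(0,\theta_i)$ are independent, and every $\theta_i$ is estimated. We shall bound

$$
\rho(\boldsymbol\theta)=E\Big\{\sum_{i=1}^N(\hat\phi(X_i)-\theta_i)^2-\min_{f\text{ nondecreasing}}\sum_{i=1}^N(f(X_i)-\theta_i)^2\Big\}. \tag{2.4}
$$

The minimum is inside the expectation, so $f$ may depend on both the parameters and the observations.

This benchmark is at least as demanding as the usual ones, which are the best *simple* rule $(f(X_1),\dots,f(X_N))$, with $f$ nonrandom, and the best permutation equivariant rule for the given $\boldsymbol\theta$. Indeed, simple rules are equivariant, and the best equivariant rule is the posterior mean when $\boldsymbol\theta$ is permuted uniformly at random [see Greenshtein and Ritov (2009)]. Here that posterior is uniform on the permutations $\pi$ with $\theta_{\pi(i)}>X_i$ for all $i$. If $X_i<X_j$, interchanging $\pi(i)$ and $\pi(j)$ pairs off those permutations with $\theta_{\pi(i)}>X_j$. All the others have $\theta_{\pi(i)}<\theta_{\pi(j)}$. Hence the posterior means are ordered as the $X_i$ are.

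## 3. An upper bound for $R_n-R$

Until Theorem 2 we fix $\boldsymbol\theta$ and put $b=\max_i\theta_i$. For $x\ge0$ let

$$
A(x)=\sum_i[\theta_i>x],\qquad \lambda(x)=\sum_i\theta_i^{-1}[\theta_i>x],\qquad B(x)=\sum_i(\theta_i-x)^+=\int_x^\infty A,
$$

$$
S(x)=E\hat S(x)=\sum_i(1-x/\theta_i)^+=A(x)-x\lambda(x),\qquad W=\hat S-S.
$$

The function $S$ is convex with right derivative $-\lambda$, and $EW^2(x)\le S(x)\le A(x)$. On $[0,b)$ the function $\phi=A/\lambda$ is nondecreasing, and $x<\phi(x)\le b$.

We shall write squared error as a mixture of the linear losses for testing $\theta_i\le c$. This is a standard representation; see Ehm, Gneiting, Jordan and Krüger (2016). For $0<c<b$ and $0\le y<b$ put

$$
\mu_c(y)=A(y)-c\lambda(y)=\lambda(y)(\phi(y)-c)=S(y)-(c-y)\lambda(y), \tag{3.1}
$$

and let $z=\inf\{y\ge0:\phi(y)>c\}$, so that $z\le c$. Suppressing $c$ in the notation, define

$$
I_x=(x\wedge z,\,x\vee z],\qquad L(x)=\sum_i(\theta_i-c)[X_i\le x].
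$$

Since $\mu_c\le0$ to the left of $z$ and $\mu_c\ge 0$ to the right of $z$,

$$
D(x):=E\{L(x)-L(z)\}=\int_z^x\mu_c=\int_{I_x}|\mu_c|,\qquad 0\le x\le c. \tag{3.2}
$$

The first lemma is deterministic. It starts from a variant of the switching relation of Groeneboom (1985).

**Lemma 3.1.** *If $c<X^*$, there is a point $\hat x\in[0,c)$ such that $[\hat\phi(X_i)\le c]=[X_i\le\hat x]$ for all $i$, and*

$$
D(\hat x)\le\int_{I_{\hat x}}|W|+2c\sup_{\hat x\wedge z\le y\le\hat x\vee z}|W(y)-W(z)|. \tag{3.3}
$$

**Proof.** Let $j$ be the first index with $\hat\phi(v_j)>c$, and take $\hat x=v_{j-1}$. We write $x$ for $\hat x$. The assertion about the indicators is clear. Also $x<c$, because either $x=0$ or $x<\hat\phi(x)\le c$.

By (2.3), the number $\kappa=\hat S(x)/(c-x)$ exceeds $\kappa_j$, and it is at most $\kappa_{j-1}$ if $j>1$. The line $y\mapsto\kappa(c-y)$ therefore supports $\tilde S$ at $x$. Thus

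$$
\hat S(y)\ge\kappa(c-y)\quad\text{for } y\ge0,\qquad \hat S(x)=\kappa(c-x). \tag{3.4}
$$

Consider the linear functional

$$
F(g)=2\int_z^x g+(c-x)g(x)-(c-z)g(z).
$$

It vanishes at $g(y)=c-y$. Integration by parts in (3.1) and (3.2) gives $D(x)=F(S)$.

Suppose that $x\le z$. The function $\hat S(y)-\kappa(c-y)$ is nonnegative and vanishes at $x$, so $F(\hat S)\le0$. Hence

$$
D(x)\le-F(W)=\int_x^zW+\int_x^z\{W(y)-W(z)\}\,dy-(c-x)\{W(x)-W(z)\},
$$

which implies (3.3).

Suppose that $x>z$. Convexity gives $2\int_z^xS\le(x-z)\{S(x)+S(z)\}$, so that

$$
D(x)\le(c-z)S(x)-(c-x)S(z).
$$

By (3.4), the right side becomes nonpositive when $S$ is replaced by $\hat S$. Hence

$$
\begin{aligned}
D(x)&\le(c-x)W(z)-(c-z)W(x)\\
&=-\int_z^xW+\int_z^x\{W(y)-W(z)\}\,dy-(c-z)\{W(x)-W(z)\},
\end{aligned}
$$

and (3.3) follows again. □

We next need two maximal inequalities. The second involves only a variance, which is what permits parameters much larger than $c$. It rests on the bound of Kingman (1962): if $Y_1,Y_2,\dots$ are i.i.d. with mean $-d<0$ and finite variance $\sigma^2$, then

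$$
E\sup_{j\ge0}(Y_1+\dots+Y_j)\le\sigma^2/(2d). \tag{3.5}
$$

**Lemma 3.2.** *For nonrandom weights $w_i$ let $Z(x)=\sum_iw_i\{[X_i\in I_x]-P(X_i\in I_x)\}$, and let $\tau\ge c$.*

(a) *If $|w_i|\le c$ for all $i$, then*

$$
E\sup_{0\le x\le c}\Big\{|Z(x)|-\tau^{-1}c^2\int_{I_x}\lambda\Big\}\le11\tau.
$$

(b) *If $w_i=(\theta_i-c)^+$ for all $i$, then*

$$
E\sup_{0\le x\le c}\big\{|Z(x)|-\tau^{-1}B(c)|x-z|\big\}\le6\tau.
$$

**Proof.** Each supremum is at most the sum of four nonnegative suprema, obtained by fixing the sign of $Z$ and the side of $z$ on which $x$ lies. We treat one of these, using Le Cam's Poissonization device [see van der Vaart and Wellner (1996), Section 3.5].

Let $X_{i1}=X_i$, let $X_{i2},X_{i3},\dots$ be copies of $X_i$, and let $\Pi_i$ be Poisson with mean 1, all these variables being independent. Put

$$
Z^*(x)=\sum_iw_i\Big\{\sum_{j\le\Pi_i}[X_{ij}\in I_x]-P(X_i\in I_x)\Big\}.
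$$

With $q=1-e^{-1}$ we have $P(\Pi_i\ge1)=q$ and $E(\Pi_i-1)^+=1-q$. Therefore $E(Z^*(x)\mid X_1,\dots,X_N)=qZ(x)$. Jensen's inequality gives, for nonrandom $g$,

$$
E\sup(\pm Z-g)\le q^{-1}E\sup(\pm Z^*-qg). \tag{3.6}
$$

The sets $\{X_{ij}:j\le\Pi_i\}$ are independent Poisson processes with intensities $\theta_i^{-1}[0<y<\theta_i]$. So on either side of $z$ the process $Z^*$ has independent increments in $t=|x-z|$.

In case (a) put $\alpha=q/\tau$, so that $\alpha|w_i|\le1$. Since $e^u-1-u\le u^2$ for $|u|\le1$, the process

$$
\exp\Big\{\pm\alpha Z^*(x)-\alpha^2c^2\int_{I_x}\lambda\Big\}
$$

is a supermartingale in $t$ starting at 1. By the maximal inequality, $\sup\{\pm Z^*(x)-\alpha c^2\int_{I_x}\lambda\}$ exceeds $u>0$ with probability at most $e^{-\alpha u}$. Its mean is thus at most $1/\alpha$, and (3.6) is at most $\tau/q^2$.

In case (b) only the indices with $\theta_i>c$ contribute, and their intensities are constant on $(0,c]$. Hence $\pm Z^*$ is an initial segment of a centered compound Poisson process, with variance $\sum_iw_i^2/\theta_i\le B(c)$ per unit of $t$. Subtract the drift $qB(c)t/\tau$, apply (3.5) on the grid of multiples of $2^{-l}$, and let $l\to\infty$. By monotone convergence the mean of the supremum is at most $\tau/(2q)$. So (3.6) is at most $\tau/(2q^2)$.

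Both assertions follow, since $4/q^2<11$. □

**Lemma 3.3.** *Suppose that measurable functions $r_c(y)$ and $\tau(c)$ satisfy, for $0<c<b$ and $0\le y\le c$,*

$$
r_c(y)\ge|\mu_c(y)|,\qquad \tau(c)\ge c,\qquad c^2\lambda(y)\vee B(c)\le\tau(c)\,r_c(y). \tag{3.7}
$$

*Put $\delta(c)=\int_0^c(r_c-|\mu_c|)$. Then*

$$
\rho(\boldsymbol\theta)\le C\int_0^b\{\tau(c)+\delta(c)\}\,dc.
$$

**Proof.** For $t,\theta\in[0,b]$,

$$
(t-\theta)^2=2\int_0^b(\theta-c)\{[t\le c]-[\theta\le c]\}\,dc.
$$

The minimizing $f$ in (2.4) may be taken with values in $[0,b]$. Therefore

$$
\rho(\boldsymbol\theta)=2E\int_0^bQ_c\,dc,\qquad Q_c=\sum_i(\theta_i-c)\{[\hat\phi(X_i)\le c]-[f(X_i)\le c]\}. \tag{3.8}
$$

If $c\ge X^*$, then $\hat\phi(X_i)\le c$ for all $i$, so $Q_c\le B(c)\le bS(c)$. Moreover,

$$
P(X^*\le c)=\prod_i\{1-(1-c/\theta_i)^+\}\le e^{-S(c)}.
$$

This case thus contributes at most $b$ to $EQ_c$.

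If $c<X^*$, then $Q_c=L(\hat x)-L(x)$ for some $x\ge0$, because $f$ is nondecreasing. The function $L$ is nondecreasing on $[c,\infty)$, since $X_i>c$ implies $\theta_i>c$. Hence

$$
Q_c\le L(\hat x)-\min_{0\le x\le c}L(x). \tag{3.9}
$$

Let $D^*(x)=\int_{I_x}r_c$. This function increases as $x$ moves away from $z$, and $D^*\le D+\delta(c)$ on $[0,c]$. With suprema over $[0,c]$, put

$$
\begin{aligned}
\xi_1&=\sup_x\{2c|W(x)-W(z)|-D^*(x)/3\},\\
\xi_2&=\sup_x\{|L(x)-L(z)-D(x)|-D^*(x)\},\\
\xi_3&=\int_0^c(|W|-|\mu_c|/3)^+.
\end{aligned}
$$

Lemma 3.1 gives $D(\hat x)\le\xi_3+D(\hat x)/3+\xi_1+D^*(\hat x)/3$. It follows that $D(\hat x)\le3\xi_1+3\xi_3+\delta(c)$. For $0\le x\le c$ we then have

$$
\begin{aligned}
L(\hat x)-L(x)&\le\{D(\hat x)+D^*(\hat x)+\xi_2\}+\{D^*(x)-D(x)+\xi_2\}\\
&\le6\xi_1+2\xi_2+6\xi_3+4\delta(c).
\end{aligned} \tag{3.10}
$$

The $\xi_j$ are nonnegative and are defined whether or not $c<X^*$, so it suffices to bound their unconditional means.

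By (3.7), Lemma 3.2(a) with $w_i=c$ and $\tau=6\tau(c)$ gives $E\xi_1\le132\,\tau(c)$. For $\xi_2$, write $\theta_i-c=(\theta_i-c)^+-(c-\theta_i)^+$ and assign half of $D^*$ to each part. The two parts of Lemma 3.2 with $\tau=2\tau(c)$ give $E\xi_2\le34\,\tau(c)$.

For $\xi_3$ we integrate first with respect to $c$. By (3.1),

$$
\int_0^b(u-|\mu_c(y)|)^+\,dc\le u^2/\lambda(y),\qquad u\ge0,\quad 0\le y<b. \tag{3.11}
$$

Hence

$$
E\int_0^b\xi_3\,dc\le3\int_0^b\frac{EW^2}{\lambda}\le3\int_0^b\phi\le3b^2.
$$

Together with (3.8)–(3.10), these bounds give $\rho(\boldsymbol\theta)\le C\{b^2+\int_0^b(\tau+\delta)\}$. Finally, $b^2\le2\int_0^b\tau$. □

**Theorem 1.** *Let $\boldsymbol\theta\in(0,\infty)^N$ be arbitrary, with ordered coordinates $\theta_{[1]}\ge\dots\ge\theta_{[N]}$. Then*

$$
\rho(\boldsymbol\theta)\le C\int_0^\infty xA(x)^{1/3}\,dx\le C\sum_{j=1}^Nj^{-2/3}\theta_{[j]}^2. \tag{3.12}
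$$

*If the coordinates take at most $s$ distinct values, where $1\le s\le N$, then also*

$$
\rho(\boldsymbol\theta)\le C\,\theta_{[1]}^2\,s\,\{1+\log^+(N/s^3)\}. \tag{3.13}
$$

**Proof.** Let $J=\int_0^bxA(x)^{1/3}dx$. Since $A$ is nonincreasing,

$$
B(x)\le A(x)^{2/3}\int_x^bA^{1/3},\qquad 0\le x<b. \tag{3.14}
$$

To prove (3.12), take

$$
r_c(y)=|\mu_c(y)|\vee A(y)^{2/3},\qquad \tau(c)=3cA(c/2)^{1/3}+\int_c^bA^{1/3}.
$$

The first two conditions in (3.7) are clear, as $A(c/2)\ge1$. For $y\le c$, (3.14) gives $B(c)\le\tau(c)r_c(y)$. To bound $\lambda$, observe that

$$
A(y)+\mu_c(y)=\sum_i(2-c/\theta_i)[\theta_i>y]\le2A(c/2).
$$

If $A(y)>8A(c/2)$, this implies $A(y)\le\frac43|\mu_c(y)|$. Otherwise $A(y)\le2A(c/2)^{1/3}A(y)^{2/3}$. In both cases $A(y)\le2A(c/2)^{1/3}r_c(y)$, and so

$$
c\lambda(y)=A(y)-\mu_c(y)\le3A(c/2)^{1/3}r_c(y).
$$

Thus (3.7) holds.

A change of variable and Fubini's theorem give $\int_0^b\tau\le12J+J$. A harmonic mean does not exceed the arithmetic mean, so $\phi(y)\le y+B(y)/A(y)$. By (3.11) and (3.14),

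$$
\int_0^b\delta\le\int_0^b\frac{A^{4/3}}{\lambda}=\int_0^bA^{1/3}\phi\le J+\int_0^b\!\int_y^bA(x)^{1/3}\,dx\,dy=2J.
$$

Lemma 3.3 now gives $\rho(\boldsymbol\theta)\le CJ$. The second inequality in (3.12) follows from

$$
2J=\sum_j\{j^{1/3}-(j-1)^{1/3}\}\theta_{[j]}^2\le\sum_jj^{-2/3}\theta_{[j]}^2.
$$

Under the assumption of (3.13), $\phi$ takes at most $s$ values, all in $(0,b]$. Let $d(c)$ be the distance from $c$ to this set of values. Take

$$
\eta=b(s/N)^{1/2},\qquad r_c(y)=\lambda(y)\{|\phi(y)-c|\vee\eta\},\qquad\tau(c)=\frac{b^2}{d(c)\vee\eta}.
$$

Then $\tau(c)\ge b$ and $\tau(c)r_c(y)\ge b^2\lambda(y)$. Also $B(c)\le bA(y)\le b^2\lambda(y)$ for $y\le c$, so (3.7) holds. By (3.11),

$$
\int_0^b\delta\le\eta^2\int_0^b\lambda=N\eta^2=sb^2.
$$

The set $\{c\in(0,b):d(c)\le u\}$ has length at most $2su\wedge b$. Hence

$$
\int_0^b\tau\le b^2\int_\eta^\infty\frac{2su\wedge b}{u^2}\,du\le2sb^2\Big\{1+\log^+\frac{b}{s\eta}\Big\}.
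$$

Since $b/(s\eta)=(N/s^3)^{1/2}$, Lemma 3.3 gives (3.13). □

**Theorem 2.** *For every prior $G$ with a finite second moment and every $n\ge1$, the estimator $t_n=\hat\phi(X_{n+1})$ satisfies*

$$
0\le R_n-R\le C\Delta_n(G). \tag{3.15}
$$

*If $G$ is concentrated on at most $s\le n$ points of $(0,m]$, then also*

$$
R_n-R\le Cm^2\,\frac sn\,\{1+\log^+(n/s^3)\}. \tag{3.16}
$$

**Proof.** Let the $\theta_i$ be i.i.d. $G$. By symmetry, the first sum in (2.4) has mean $NR_n$. Since $\phi_G$ is nondecreasing, the minimum in (2.4) has mean at most $NR$. Therefore $R_n-R\le N^{-1}E\rho(\boldsymbol\theta)$.

Now $A(x)$ is binomial with mean $N\bar G(x)$. Using both $A^{1/3}\le A$ and Jensen's inequality, we get

$$
N^{-1}E\{A(x)^{1/3}\}\le\omega_N(\bar G(x))\le\omega_n(\bar G(x)).
$$

Thus (3.15) follows from (3.12). Inequality (3.16) follows directly from (3.13). □

## 4. A lower bound for $R_n-R$

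The bounds of this section apply to all estimators. We use the hypercube method of Assouad (1983), applied to monotone densities by Birgé (1987), on many scales at once.

Fix $m>0$ and put $a_l=m4^l$ for all integers $l$. Let $p_l\ge0$ satisfy $\sum p_l=1$ and $\sum a_l^2p_l<\infty$. Call $l$ *dominant* if $p_l>0$ and $p_l\ge p_j$ for all $j>l$.

**Lemma 4.1.** *Let $\Lambda$ be a finite set of dominant indices, and let $s_l$, $l\in\Lambda$, be positive integers. There is a finite family of priors $\sum_lp_lG_l$ over which the average of $R_n-R$ is, for every estimator, at least*

$$
2^{-21}\sum_{l\in\Lambda}a_l^2\Big(\frac{p_l}{s_l^2}\wedge\frac{s_l}{n}\Big). \tag{4.1}
$$

*Each $G_l$ is a distribution on $[a_l/4,a_l]$. It is concentrated on at most $2s_l+1$ points if $l\in\Lambda$, and at $a_l$ otherwise.*

**Proof.** Fix $l\in\Lambda$ and write $a,p,s$ for $a_l,p_l,s_l$. In $(a/4,a/2)$ choose $s$ disjoint open intervals, called cells, each of length

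$$
h=\frac a4\Big(\frac1s\wedge\frac{s^2}{np}\Big).
$$

For a cell $(u,u+h)$ put $w=u+h/2$ and $\gamma=p/(4sw)$. Then $p/(2sa)\le\gamma\le p/(sa)$.

The measure $pG_l$ has mass $p/2$ at $a$. In addition, each cell receives mass $p/(2s)$ in one of two ways:

- Choice 0 puts mass $2\gamma w$ at $w$.
- Choice 1 puts mass $\gamma u$ at $u$ and mass $\gamma(u+h)$ at $u+h$.

The family consists of all combinations of choices, over all cells and all $l\in\Lambda$.

On $(a/4,a/2)$ the components with $j<l$ contribute nothing to $k$. A component with $j\ge l$ contributes at most $5p_j/(2a_j)$. Since $l$ is dominant, every member of the family satisfies

$$
p/(2a)\le k(x)\le4p/a,\qquad a/4<x<a/2. \tag{4.2}
$$

Consider two members that differ only in the choice for the cell $(u,u+h)$. Let $k_0,k_1$ be their marginal densities and $\phi_0,\phi_1$ their Bayes estimators. Both choices give $\theta^{-1}$ the integral $2\gamma$. Hence $k_1-k_0$ equals $-\gamma$ on $(u,w)$, equals $\gamma$ on $(w,u+h)$, and vanishes outside $[u,u+h]$. By (4.2),

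$$
\int\frac{(k_1-k_0)^2}{k_0}\le\frac{2hp}{s^2a}\le\frac1{2n}.
$$

The Kullback–Leibler divergence between the two laws of $(X_1,\dots,X_n)$ is therefore at most $1/2$. By Pinsker's inequality, the minimum of their densities has integral at least $1/2$.

For $u<x<w$, formula (2.1) gives

$$
\phi_G(x)-u=\frac{T}{k(x)},\qquad T=\int(1-u/\theta)[\theta>x]\,dG(\theta).
$$

The cell contributes $\gamma h$ to $T$ under either choice, so $T$ is the same for both priors. The atom at $a$ shows that $T\ge p/4$. Hence

$$
\phi_1(x)-\phi_0(x)=\frac{T\gamma}{k_0(x)k_1(x)}\ge\frac a{128s},\qquad u<x<w.
$$

For every real $t$ we have $(t-\phi_0)^2+(t-\phi_1)^2\ge(\phi_1-\phi_0)^2/2$. So the contribution of $(u,w)$ to (2.2), averaged over the two priors, is at least

$$
\frac12\cdot\frac12\cdot\frac p{2a}\cdot\frac h2\cdot\frac12\Big(\frac a{128s}\Big)^2=2^{-19}\,\frac{pha}{s^2}.
$$

Average over the remaining choices, and sum over the $s$ cells and over $l\in\Lambda$. All the cells are disjoint, so we obtain (4.1). □

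With $s_l=\lceil(np_l)^{1/3}\rceil$ we have $np_l\le s_l^3$ and $s_l\le2\{1\vee(np_l)^{1/3}\}$. For this choice (4.1) is at least

$$
2^{-23}\sum_{l\in\Lambda}a_l^2\,\omega_n(p_l). \tag{4.3}
$$

For a prior $H$ let

$$
\mathscr N(H)=\{G:\ \bar H(16x)\le\bar G(x)\le\bar H(x)\text{ for all }x>0\}.
$$

We say that a class $\mathscr G$ of priors is *closed under stochastic decrease* if $H\in\mathscr G$ and $\bar G\le\bar H$ imply $G\in\mathscr G$.

**Theorem 3.** *For every prior $H$ with a finite second moment and every $n\ge1$,*

$$
2^{-27}\Delta_n(H)\le M_n(\mathscr N(H))\le C\Delta_n(H). \tag{4.4}
$$

*For every nonempty class $\mathscr G$ of such priors that is closed under stochastic decrease,*

$$
2^{-27}\sup_{G\in\mathscr G}\Delta_n(G)\le M_n(\mathscr G)\le C\sup_{G\in\mathscr G}\Delta_n(G). \tag{4.5}
$$

*The estimator $\hat\phi(X_{n+1})$ achieves both upper bounds.*

**Proof.** The upper bounds follow from Theorem 2, since $\omega_n$ is increasing.

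For the lower bound take $a_l=4^l$, and let $p_l$ be the $H$-probability of $(a_l,a_{l+1}]$. Each prior in Lemma 4.1 is obtained from $H$ by moving the mass of $(a_l,4a_l]$ into $[a_l/4,a_l]$ for every $l$. It therefore belongs to $\mathscr N(H)$. Letting $\Lambda$ increase in (4.3), we get

$$
M_n(\mathscr N(H))\ge2^{-23}\sum_{l\text{ dominant}}a_l^2\,\omega_n(p_l). \tag{4.6}
$$

If $p_l>0$, an index that maximizes $p_j$ over $j\ge l$ is dominant and has $p_j\ge p_l$. Since $\sum_{l\le j}a_l^2=\frac{16}{15}a_j^2$, it follows that

$$
\sum_la_l^2\,\omega_n(p_l)\le\frac{16}{15}\sum_{j\text{ dominant}}a_j^2\,\omega_n(p_j). \tag{4.7}
$$

The function $\omega_n$ is concave and continuous and vanishes at 0, so it is countably subadditive. Splitting (1.1) at the points $a_l$ gives

$$
\Delta_n(H)\le\frac{15}2\sum_la_l^2\sum_{j\ge l}\omega_n(p_j)=8\sum_ja_j^2\,\omega_n(p_j). \tag{4.8}
$$

Inequalities (4.6)–(4.8) prove (4.4). Finally, $\mathscr N(H)\subset\mathscr G$ for every $H\in\mathscr G$, which proves (4.5). □

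## 5. Examples

Below, $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity.

**Example 1 (bounded support).** For the class of all priors on $(0,m]$, the largest value of $\Delta_n$ is $m^2n^{-2/3}/2$. Hence

$$
M_n\asymp m^2n^{-2/3},
$$

and this rate is attained without knowledge of $m$.

By (4.3), the lower bound already holds for finitely supported priors on $[m/8,m/2]$. These have $k(0)\le8/m$, and by (2.1) they satisfy

$$
E\frac{K(X)(1-K(X))}{k^2(X)}\le\int_{k>0}\{\phi_G(x)-x\}\,dx\le\frac{m^2}2.
$$

So they belong to the class of Nogami (1988), whose minimax rate is therefore also $m^2n^{-2/3}$. This does not conflict with Theorem 2 of that paper, which concerns one particular family of estimators.

In the compound problem, Theorem 1 gives $\rho(\boldsymbol\theta)\le Cm^2N^{1/3}$ on $(0,m]^N$. No procedure has a smaller worst-case order, even against the best simple rule. To see this, draw $\boldsymbol\theta$ i.i.d. from a random member of the family in Lemma 4.1 with $p_0=1$. By (4.3), the average risk in each coordinate exceeds the average of $R$ by at least $2^{-23}m^2n^{-2/3}$. On the other hand, under each member the total risk of the best simple rule has mean at most $NR$.

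**Example 2 (moment classes).** For fixed $p\ge2$ let $\mathscr G_p=\{G:\int\theta^p\,dG\le1\}$. As $n\to\infty$, with constants depending on $p$,

$$
M_n(\mathscr G_p)\asymp
\begin{cases}
n^{-1+2/p},&2\le p<6,\\
n^{-2/3}(\log n)^{2/3},&p=6,\\
n^{-2/3},&p>6.
\end{cases}
$$

By (4.5) it suffices to evaluate $\sup\Delta_n$. For $p=2$ we have $\Delta_n(G)\le1/2$. For $p>2$, Markov's inequality gives $\bar G(x)\le x^{-p}$, and so

$$
\Delta_n(G)\le\frac12n^{-2/3}+n^{-2/3}\int_1^{n^{1/p}}x\,\bar G(x)^{1/3}\,dx+\frac{n^{-1+2/p}}{p-2}.
$$

When $p\ne6$, the upper bound follows on inserting $\bar G(x)\le x^{-p}$ once more. When $p=6$, Hölder's inequality bounds the integral by

$$
\Big(\int_0^\infty x^5\bar G(x)\,dx\Big)^{1/3}\Big(\int_1^{n^{1/6}}\frac{dx}x\Big)^{2/3}\le\frac16(\log n)^{2/3}.
$$

For the lower bound when $p>6$, take the point mass at 1. When $2\le p<6$, put mass $1/(2n)$ at $n^{1/p}$ and the rest at $1/2$. This prior is in $\mathscr G_p$ and has $\Delta_n\ge n^{-1+2/p}/4$.

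When $p=6$, put $\ell=2(1+\log n)$. Let $\bar G(x)$ equal 1 for $x<1/2$, equal $\ell^{-1}(1\vee x)^{-6}$ for $1/2\le x<n^{1/6}$, and vanish thereafter. The sixth moment is at most $2^{-6}+1/2$. Since $\bar G\ge1/n$ on $[1,(n/\ell)^{1/6}]$, for large $n$ we have

$$
\Delta_n(G)\ge\tfrac16\,n^{-2/3}\,\ell^{-1/3}\log(n/\ell),
$$

which has the required order.

**Example 3 (a prescribed tail).** Let $\mathscr G=\{G:\bar G\le\bar H\}$ for a fixed prior $H$, so that $M_n(\mathscr G)\asymp\Delta_n(H)$. By monotone convergence,

$$
M_n(\mathscr G)=O(n^{-2/3})\quad\text{if and only if}\quad\int_0^\infty x\,\bar H(x)^{1/3}\,dx<\infty.
$$

Likewise,

$$
M_n(\mathscr G)=O(n^{-1/2})\quad\text{if and only if}\quad\bar H(x)=O(x^{-4}).
$$

Sufficiency follows from the calculation of Example 2 with $p=4$. For necessity, let $\bar H(x)>0$ and take $n=\lfloor1/\bar H(x)\rfloor$. Then $x^2\bar H(x)/2\le\Delta_n(H)=O(\bar H(x)^{1/2})$, as required.

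**Example 4 (finitely many atoms).** Let $\mathscr G$ consist of the priors concentrated on at most $s$ points of $(0,m]$, where $3\le s\le n^{1/3}$. Apply (3.16), and apply Lemma 4.1 with $p_0=1$ and $s_0=\lfloor(s-1)/2\rfloor\ge s/4$. We obtain

$$
2^{-23}m^2\,\frac sn\le M_n(\mathscr G)\le Cm^2\,\frac sn\,\{1+\log(n/s^3)\}.
$$

We have not determined whether the logarithm is needed here. At the degenerate prior, where the estimator of Nogami (1988) with bandwidth $n^{-1/2}$ has excess risk of order $n^{-1/2}$, the estimator (2.3) has $R_n-R=O(n^{-1}\log n)$ by (3.16).
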